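\documentclass{llncs}

\usepackage{amssymb,amsmath}

\def\PPAD{{\sf PPAD}}
\def\PLS{{\sf PLS}}
\def\NP{{\sf NP}}
\def\C{{\cal C}}
\def\LL{{\cal L}}

\begin{document}

\title{Symmetry or Hierarchy: On Load Balancing\\ Games with Altruistic Social Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In a congestion game with altruistic social context, player $i$ minimizes a weighted sum $\sum_j\gamma_{ij}c_j$ of the players' costs, where $\Gamma=(\gamma_{ij})$ is a non-negative matrix with positive diagonal. We determine all classes of contexts that are closed under disjoint union and guarantee pure Nash equilibria in linear load balancing games. Exactly two are maximal. One is the class of symmetric contexts, which is known to admit a potential. The other is the class of {\em hierarchical} contexts: the players are the leaves of a tree, and each of them, with intensities of her own, cares about close relatives at least as much as about distant ones. For every union-closed class of rational contexts contained in neither, deciding existence is \NP-complete. Hierarchical contexts guarantee equilibria even for non-decreasing convex latencies and matroid strategy sets, and for such latencies they form the only maximal class. Finally, computing the guaranteed pure equilibrium of a linear load balancing game with hierarchical context is \PPAD-complete. This holds already when the players are partitioned into groups of bounded size and each minimizes either her own cost or that of her group.
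\end{abstract}

\section{Introduction}

In a {\em congestion game}, players select sets of resources and pay, on each selected resource, a latency that depends on the number of its users. In a {\em load balancing game}, each player selects one resource among those she is allowed to use. Rosenthal~\cite{R73} showed that selfish players always have a {\em pure Nash equilibrium} in these games, because every profitable deviation decreases a common potential function.

Players who belong to families, firms or other communities also take into account the delay that they cause to each other. They do so to different degrees, and their concern need not be returned. The potential is then lost in general, and equilibria may disappear with it. This paper asks which patterns of concern preserve them.

\

\noindent{\bf Motivations and Previous Related Works.} Games with social context go back to Ashlagi, Krysta and Tennenholtz~\cite{AKT08}. We use the model of Anagnostopoulos {\em et al.}~\cite{ABKS13}, in which $\gamma_{ij}$ is the weight that player $i$ gives to the cost of player $j$. For linear latencies and $0\leq\gamma_{ij}\leq\gamma_{ii}$, the worst-case inefficiency is known: the price of anarchy is $17/3$, both for pure equilibria (Bil\`o~\cite{B13}) and for coarse correlated ones (Rahn and Sch\"afer~\cite{RS13}).

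Existence is less well understood. Two kinds of contexts are known to guarantee pure equilibria in linear congestion games. The first are the symmetric ones, see Bil\`o {\em et al.}~\cite{BCFG13}, Hoefer and Skopalik~\cite{HS12} and Bil\`o~\cite{B13}. The second are those in which each player cares equally about all the others \cite{HS13,B13}. Bil\`o~\cite{B13} also gave three-player games without equilibria, in which strategies consist of several resources, and asked which other contexts guarantee existence.

For arbitrary strategy sets, little can be expected beyond potential games. Gopalakrishnan, Marden and Wierman~\cite{GMW14} proved that local cost sharing rules which guarantee pure equilibria for all strategy sets must induce a generalized weighted potential. Load balancing games escape this theorem. Milchtaich~\cite{M96} showed that they have pure equilibria under player-specific non-decreasing latencies, although improving moves may cycle, and Ackermann, R\"oglin and V\"ocking~\cite{ARV09} extended this to matroids. Hoefer and Skopalik~\cite{HS13} deduced existence in matroid games with convex latencies when each player cares equally about all the others. Related results hold for disjoint coalitions whose members share a single objective \cite{HTW06,HKP14} and for resources that rank their users by priority, see Takazawa~\cite{T24}. These results do not cover players who distinguish among several nested communities, nor members of one community who differ in their loyalty to it.

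\

\noindent{\bf Our Contribution.} We consider non-negative contexts with positive diagonal. A {\em circle} of a player consists of herself and of those about whom she cares at least a given amount. A context is {\em hierarchical} if any two circles, of the same player or of different ones, are nested or disjoint.

We first prove that hierarchical contexts guarantee pure Nash equilibria in all load balancing games, and all matroid games, with non-decreasing convex latencies (Theorem~\ref{thm-hier}). This follows from an extension of the theorems of \cite{M96,ARV09} in which a player's cost may depend, in any monotone way, on the number of users from each of the nested groups she belongs to (Theorem~\ref{thm-laminar}).

Our main result is a converse. Consider any class of contexts closed under disjoint union, so that communities which ignore each other may share the resources. {\em The class guarantees pure equilibria in linear load balancing games if and only if all its contexts are symmetric or all are hierarchical} (Theorem~\ref{thm-linear}). For non-decreasing convex latencies, only the second alternative remains (Theorem~\ref{thm-convex}). In both cases, if the guarantee fails and the contexts are rational, deciding existence is \NP-complete. This answers the question of \cite{B13} for load balancing games and union-closed classes. For completeness, we also answer it for linear games with arbitrary strategy sets, one matrix at a time (Theorem~\ref{thm-general}). That case is much simpler and agrees with what \cite{GMW14} leads one to expect.

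We then show that the two maximal classes have equilibria for different reasons. For linear load balancing games with hierarchical context, computing a {\em pure} equilibrium is \PPAD-complete (Theorem~\ref{thm-ppad}), even when the players form groups of at most $18$ and each minimizes either her own cost or her group's. Hence, unless $\PPAD\subseteq\PLS$, neither local search on an efficiently computable potential nor a polynomial algorithm like those of \cite{M96,ARV09} can establish Theorem~\ref{thm-hier}. \PPAD-completeness was known for congestion games with continuously splittable demands \cite{KW20}. In our hard instances, each player has at most two strategies.

\section{Preliminaries}

A congestion game has a set of players $[n]=\{1,\ldots,n\}$, a finite set of resources $E$, a non-empty strategy set $S_i\subseteq 2^E$ for each player $i$, and a non-negative latency function $\ell_e$ on the positive integers for each resource $e$. In a profile $S=(s_1,\ldots,s_n)$, the set of users of $e$ is $N_e(S)$, and player $i$ has cost $c_i(S)=\sum_{e\in s_i}\ell_e(|N_e(S)|)$. The game is a {\em matroid game} if each $S_i$ is the set of bases of a matroid. It is a {\em load balancing game} if all strategies are singletons, which is a special case. Different players may have different strategy sets. A latency is {\em linear} if $\ell_e(x)=\alpha_ex+\beta_e$ with $\alpha_e,\beta_e\geq0$.

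An (altruistic social) {\em context} is a non-negative $n\times n$ matrix $\Gamma=(\gamma_{ij})$ with positive diagonal. Player $i$ minimizes $\widehat c_i(S)=\sum_j\gamma_{ij}c_j(S)$, and $S$ is a {\em pure Nash equilibrium} if no player $i$ can decrease $\widehat c_i$ by changing $s_i$. Scaling a row does not affect the equilibria, so we always normalize to $\gamma_{ii}=1$. Symmetry refers to the normalized matrix. For $i\neq j$ we write $a_{ij}:=1+\gamma_{ij}$. Players $i$ and $j$ are {\em strangers} if $\gamma_{ij}=\gamma_{ji}=0$.

Put $d_e(0):=0$ and $d_e(u):=\ell_e(u+1)-\ell_e(u)$ for $u\geq1$. If $\ell_e$ is non-decreasing and convex, then $d_e$ is non-negative and non-decreasing. The {\em marginal cost} of player $i$ for joining a set $T\not\ni i$ of users of $e$ is
\begin{equation}\label{eq-marg}
m_{ie}(T):=\ell_e(|T|+1)+d_e(|T|)\sum_{j\in T}\gamma_{ij}.
\end{equation}
Up to a term that does not depend on $s_i$, the value $\widehat c_i(S)$ is equal to $\sum_{e\in s_i}m_{ie}(N_e(S)\setminus\{i\})$. Equilibria are therefore determined by marginal costs. For a linear latency,
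\begin{equation}\label{eq-lin}
m_{ie}(T)=\ell_e(1)+\alpha_e\sum_{j\in T}a_{ij}.
\end{equation}

Two sets {\em cross} if they intersect and neither contains the other. A family of sets is {\em laminar} if no two of its members cross.

\begin{definition}
The circles of player $i$ are the sets $C_i(t):=\{i\}\cup\{j:\gamma_{ij}\geq t\}$ for $t\geq0$. A context is hierarchical if the circles of all players together form a laminar family.
\end{definition}

Equivalently, the players are the leaves of a rooted tree and, for each $i$, the value $\gamma_{ij}$ with $j\neq i$ is a non-decreasing function of the depth of the lowest common ancestor of $i$ and $j$. This function may depend on $i$. Indeed, under this condition every circle is the leaf set of a subtree. Conversely, the circles and the singletons, ordered by inclusion, form such a tree. The contexts of \cite{HS13} in which each player cares equally about all the others correspond to a tree of height one.

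The {\em disjoint union} of two contexts is the block diagonal matrix formed by them. We identify contexts that differ only in the names of the players. A class of contexts is {\em union-closed} if it contains the disjoint union of any two of its members, possibly equal. The symmetric contexts form such a class. So do the hierarchical ones, since a circle of a disjoint union is a circle of one block or the set of all players.

\section{Existence of Pure Nash Equilibria}\label{sec-existence}

We begin with a statement that does not mention altruism. In a {\em laminar game}, each $S_i$ is the set of bases of a matroid on $E$, and each resource $e$ has a laminar family $\LL_e$ of sets of players. Player $i$ pays $\sum_{e\in s_i}f_{ie}(u^{ie}(S))$. Here the vector $u^{ie}(S)$ has one coordinate for each $V\in\LL_e$ containing $i$, namely
$$u^{ie}_V(S):=|(N_e(S)\cap V)\setminus\{i\}|.$$
The function $f_{ie}$ is real-valued, is defined on all vectors with coordinates in $\{0,\ldots,n\}$, and is non-decreasing in each coordinate. For $\LL_e=\{[n]\}$ these are the games of \cite{M96,ARV09}.

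The proof combines a fixed point with an integrality theorem, a pattern familiar from markets with indivisible goods \cite{DKM01}. For singleton strategies, its rounding step is the one used for random assignments in \cite{BCKM13}.

\begin{theorem}\label{thm-laminar}
Each laminar game has a pure Nash equilibrium.
\end{theorem}
\begin{proof}
We may assume that $[n]\in\LL_e$ for each $e$. Define a finite auxiliary game by adding a {\em counter} for each pair $(e,V)$ with $V\in\LL_e$. The counter is a player who chooses $z_{eV}\in\{0,\ldots,n\}$ and pays
$$z_{eV}(z_{eV}+1)-2z_{eV}\,|N_e(S)\cap V|.$$
An original player $i$ chooses $s_i\in S_i$ and pays $\sum_{e\in s_i}f_{ie}(z^{ie})$, where $z^{ie}$ lists the values $z_{eV}$ with $i\in V$. By Nash's theorem, this game has a mixed equilibrium. In it, let $x_{ie}$ be the probability that $e\in s_i$, and put
$$y_{eV}:=\sum_{i\in V}x_{ie},\qquad p_{ie}:=\mathbb{E}\left[f_{ie}(z^{ie})\right].$$
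We call $p_{ie}$ the price of $e$ for $i$. Player $i$ only uses bases of minimum total price.

If counter $(e,V)$ moves from $z$ to $z+1$, its expected cost changes by $2(z+1-y_{eV})$. If it moves to $z-1$, the change is $2(y_{eV}-z)$. Since $0\leq y_{eV}\leq n$, each value in its support lies in $[y_{eV}-1,y_{eV}]$. Thus, with probability one,
\begin{equation}\label{eq-counter}
\lceil y_{eV}\rceil-1\leq z_{eV}\leq\lfloor y_{eV}\rfloor .
\end{equation}

We claim that there is a pure profile $S$ in which every player uses a base of minimum price and
\begin{equation}\label{eq-round}
\lfloor y_{eV}\rfloor\leq|N_e(S)\cap V|\leq\lceil y_{eV}\rceil\qquad\mbox{for all $e\in E$ and $V\in\LL_e$.}
\end{equation}
Suppose first that all strategies are singletons, and form a flow network in which each player supplies one unit. For each allowed resource $e$ of minimum price, player $i$ has an arc to the node $(e,V)$, where $V$ is the smallest set of $\LL_e$ containing $i$. Each node $(e,V)$ has one outgoing arc, with the bounds in (\ref{eq-round}). It leads to the node of the parent of $V$ in $\LL_e$, or to the sink if $V=[n]$. The vector $x$ defines a feasible flow. As all bounds are integers, there is an integral feasible flow, and it defines $S$.

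For general matroids, the minimum price bases of a player are again the bases of a matroid. The product of the corresponding base polytopes is an integral generalized polymatroid in $\mathbb{R}^{[n]\times E}$. So is the set of vectors $x'\in[0,1]^{[n]\times E}$ with $\lfloor y_{eV}\rfloor\leq\sum_{i\in V}x'_{ie}\leq\lceil y_{eV}\rceil$ for all $e$ and $V$, since it is non-empty and is given by integer bounds on a laminar family of coordinate sets. The intersection of two integral generalized polymatroids is an integral polyhedron (see \cite{FT88} for these facts). Here it is bounded and contains $x$, so it contains an integral point. This proves the claim.

Now fix $i$, $e$, and $V\in\LL_e$ with $i\in V$. By (\ref{eq-counter}) and (\ref{eq-round}), with probability one,
$$u^{ie}_V(S)\leq\lceil y_{eV}\rceil-1\leq z_{eV}\ \mbox{ if $e\in s_i$},\qquad u^{ie}_V(S)\geq\lfloor y_{eV}\rfloor\geq z_{eV}\ \mbox{ if $e\notin s_i$}.$$
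By monotonicity, $f_{ie}(u^{ie}(S))$ is at most $p_{ie}$ in the first case and at least $p_{ie}$ in the second. The vectors $u^{ie}(S)$ do not depend on $s_i$. Hence a deviation to $t\in S_i$ changes the cost of $i$ by
$$\sum_{e\in t\setminus s_i}f_{ie}(u^{ie}(S))-\sum_{e\in s_i\setminus t}f_{ie}(u^{ie}(S))\ \geq\ \sum_{e\in t}p_{ie}-\sum_{e\in s_i}p_{ie}\ \geq\ 0,$$
and $S$ is a pure Nash equilibrium.\qed
\end{proof}

\begin{theorem}\label{thm-hier}
Each matroid congestion game with non-decreasing convex latencies and a hierarchical context has a pure Nash equilibrium.
\end{theorem}
\begin{proof}
Let $\LL_e$, for each $e$, be the family of all circles. It contains $C_i(0)=[n]$. For a circle $V\ni i$ with $V\neq\{i\}$, let $w_{iV}\geq 0$ be the length of the bounded interval $\{t>0:C_i(t)=V\}$, and put $w_{i\{i\}}:=0$. For $j\neq i$ we have $\gamma_{ij}=\sum_{V\ni i,j}w_{iV}$. So the marginal cost (\ref{eq-marg}) is given by
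$$f_{ie}(u):=\ell_e(u_{[n]}+1)+d_e(u_{[n]})\sum_{V\ni i}w_{iV}u_V.$$
This function is non-decreasing in each coordinate, and Theorem~\ref{thm-laminar} applies.\qed
\end{proof}

The next two theorems show that there is no further union-closed class to be found. In their complexity statements, the context of an instance is promised to belong to the class.

\begin{theorem}\label{thm-linear}
Let $\C$ be a union-closed class of contexts. All linear load balancing games with context in $\C$ have a pure Nash equilibrium if and only if all contexts in $\C$ are symmetric or all contexts in $\C$ are hierarchical. If neither holds and the contexts in $\C$ are rational, deciding whether such a game has a pure Nash equilibrium is \NP-complete, even with at most two strategies per player.
\end{theorem}

\begin{theorem}\label{thm-convex}
Let $\C$ be a union-closed class of contexts. All load balancing games with non-decreasing convex latencies and context in $\C$ have a pure Nash equilibrium if and only if all contexts in $\C$ are hierarchical. If this fails and the contexts in $\C$ are rational, deciding existence is \NP-complete, even with at most two strategies per player and latencies of the forms $\alpha x+\beta$ and $\alpha x^2+\beta$ with $\alpha,\beta\geq0$.
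\end{theorem}

The proofs are in the Appendix. Each of the two properties excludes one component of a Boolean circuit. A pair with $\gamma_{ij}\neq\gamma_{ji}$, however small the difference, yields an {\em amplifier}. With it, the choice of one player can dictate that of another without being influenced in return. Two crossing circles yield a {\em negation}. With both components we can build a player who contradicts her own choice. With quadratic latencies, any positive off-diagonal entry yields an amplifier, which is why symmetry no longer helps.

Theorem~\ref{thm-linear} applies in particular to the class of all disjoint unions of copies of a single context. For example, consider families of three. If one member cares about the other two, who are selfish, then any number of such families have a pure equilibrium in every linear load balancing game. If instead two members care only about themselves and the third, who is selfish, then some game played by such families has none.

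\section{Complexity of Pure Nash Equilibria}\label{sec-complexity}

We now show that the use of a fixed point in Theorem~\ref{thm-laminar} reflects the difficulty of the problem. All data in this section are rational. In a {\em group context}, the players are partitioned into groups, and each player is {\em selfish} or {\em loyal}. A selfish player minimizes her own cost, and a loyal player minimizes the total cost of her group. Every circle is a singleton, a group or $[n]$, so these contexts are hierarchical.

\begin{theorem}\label{thm-ppad}
Computing a pure Nash equilibrium of a linear load balancing game with hierarchical context is \PPAD-complete. Hardness holds for group contexts with groups of at most $18$ players and at most two strategies per player.
\end{theorem}
\begin{proof}
We prove membership here and hardness in the Appendix. By (\ref{eq-lin}), in the proof of Theorem~\ref{thm-hier} we may use the affine functions
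$$f_{ie}(u):=\ell_e(1)+\alpha_e\Big(u_{[n]}+\sum_{V\ni i}w_{iV}u_V\Big).$$
Every cost in the auxiliary game of Theorem~\ref{thm-laminar} is then a sum of terms involving one original player and one counter. There are fewer than $2n$ circles, so this is a polymatrix game of polynomial size. Computing an exact rational mixed equilibrium of a polymatrix game is in \PPAD\ \cite{EY10,FHHH24}. One flow computation turns it into a pure equilibrium of the given game.\qed
\end{proof}

For comparison, standard arguments settle the symmetric case.

\begin{proposition}\label{prop-sym}
Computing a pure Nash equilibrium of a linear load balancing game is \PLS-complete for symmetric contexts, and takes polynomial time for contexts that are both symmetric and hierarchical.
\end{proposition}
\begin{proof}
If $\Gamma$ is symmetric, then by (\ref{eq-lin}) the function
$$\Phi(S)=\sum_{e\in E}\Big(\ell_e(1)|N_e(S)|+\alpha_e\sum_{\{i,j\}\subseteq N_e(S)}a_{ij}\Big),$$
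where the inner sum is over pairs of distinct players, is an exact potential \cite{B13}. This gives membership in \PLS. For hardness, take an instance of local maximum cut with non-negative integer weights $g_{ij}$, a \PLS-complete problem \cite{SY91}. Use two resources with latency $x$, allowed to all, and put $\gamma_{ij}=ng_{ij}$ for $i\neq j$. A move that improves the cut decreases $\Phi$ by at least $n-(n-1)>0$. So each equilibrium is a locally maximum cut.

Let $\Gamma$ also be hierarchical. If $i,j,k$ are distinct and $\gamma_{ij},\gamma_{jk}\geq t>\gamma_{ik}$, then $C_i(t)$ and $C_k(t)$ cross, which is impossible. So, for each $t$, the circles $C_i(t)$ partition $[n]$. Integrating over $t$ gives weights $w_V\geq0$ on the circles with $a_{ij}=\sum_{V\ni i,j}w_V$. The inner sum in $\Phi$ then equals $\sum_Vw_V\binom{|N_e(S)\cap V|}{2}$. Consider the network in the proof of Theorem~\ref{thm-laminar}, with arcs for all allowed resources and without the bounds (\ref{eq-round}). Minimizing $\Phi$ amounts to finding an integral flow of value $n$ and minimum separable convex cost in it, which takes polynomial time.\qed
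\end{proof}

In particular, group contexts are easy when all players are selfish and when all are loyal. The hardness in Theorem~\ref{thm-ppad} comes from groups containing players of both kinds.

\section{Results for Arbitrary Strategy Sets}\label{sec-general}

When strategy sets are unrestricted, a potential becomes necessary. This is an instance of the phenomenon discovered in \cite{GMW14}, and in our setting it has a short direct proof.

\begin{theorem}\label{thm-general}
All linear congestion games with a given context $\Gamma$ have a pure Nash equilibrium if and only if
\begin{equation}\label{eq-cycle}
a_{ij}a_{jk}a_{ki}=a_{ji}a_{kj}a_{ik}\qquad\mbox{for all distinct $i,j,k$.}
\end{equation}
In that case, all these games admit a weighted potential.
\end{theorem}
\begin{proof}
Assume (\ref{eq-cycle}), and put $\lambda_1:=1$ and $\lambda_i:=a_{1i}/a_{i1}$ for $i>1$. Then $\lambda_ia_{ij}=\lambda_ja_{ji}$ for all $i\neq j$. By (\ref{eq-lin}), a deviation of player $i$ changes
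$$\sum_{e\in E}\Big(\ell_e(1)\sum_{j\in N_e(S)}\lambda_j+\alpha_e\sum_{\{j,k\}\subseteq N_e(S)}\lambda_ja_{jk}\Big)$$
by $\lambda_i$ times the change in $\widehat c_i$. A minimizer of this function is an equilibrium.

If (\ref{eq-cycle}) fails, rename the players so that $a_{12}a_{23}a_{31}>a_{13}a_{21}a_{32}$, and read indices modulo $3$. We can then choose $\alpha_1,\alpha_2,\alpha_3>0$ with $\alpha_ia_{i,i+1}>\alpha_{i-1}a_{i,i-1}$ for $i\in[3]$. Create resources $e_{i,0}$ and $e_{i,1}$ with latency $\alpha_ix$. Player $i\in[3]$ chooses a bit $b_i$ and uses $\{e_{i,b_i},e_{i-1,b_i}\}$, and each other player uses a private resource. Every profile has some $i$ with $b_i=b_{i+1}$. By flipping her bit, this player gains at least $\alpha_ia_{i,i+1}-\alpha_{i-1}a_{i,i-1}>0$.\qed
\end{proof}

If $k$ is a stranger to both $i$ and $j$, then (\ref{eq-cycle}) says that $\gamma_{ij}=\gamma_{ji}$. So, for linear games with arbitrary strategy sets, the symmetric contexts form the only maximal union-closed class that guarantees pure equilibria.

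\section{Conclusions}

Among union-closed classes of altruistic contexts, pure Nash equilibria of linear load balancing games are guaranteed by symmetry, by hierarchy, and by nothing else. The search problem is \PLS-complete for the first class, \PPAD-complete for the second, and polynomial for their intersection.

Our negative results use many copies of a context and player-specific sets of allowed resources. We have not characterized the individual matrices that guarantee equilibria in load balancing games with exactly that set of players. Nor have we characterized the classes that do so when all players may use all resources. Contexts with spite, or with zeros on the diagonal, also remain to be classified. Finally, we have not tried to minimize the group size in Theorem~\ref{thm-ppad}, and we do not know whether groups of two suffice.

\section{Appendix}

\subsection{Omitted Material from Section \ref{sec-existence}}

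Throughout this subsection, $\C$ is a non-empty union-closed class. We define networks of threshold gates, simulate them by load balancing games, and then construct a negation.

\

\noindent{\bf Networks.} A {\em cell} is a finite set of players with a context on them. The players are divided into {\em inputs} and {\em members}, and each member $i$ has a threshold $\theta_i$. Given the set $P$ of players of the cell who are {\em present}, the {\em pressure} on a player $i$ is $\sum_{j\in P\setminus\{i\}}a_{ij}$. We require that no possible pressure on a member equals her threshold. The set $P$ is {\em stable} if each member is present exactly when her pressure is below her threshold. The {\em bit} of an input is $1$ if she is present, whereas the bit of a member is $1$ if she is {\em absent}. Otherwise the bit is $0$.

A {\em network} is a finite collection of disjoint cells in which each input is {\em driven} by one member, and each member drives at most one input. Cycles are allowed. A {\em solution} consists of a stable set for each cell such that every input has the same bit as her driver. A {\em gadget} is defined in the same way, except that some inputs are not driven and some members who drive nothing are designated as outputs.

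A cell is {\em available} if its context is a principal submatrix of a context in $\C$. By taking players from different copies of a context, we see that any cell of mutual strangers is available. We use three such cells.
\begin{itemize}
\item {\sf OR} has two inputs and one member with threshold $1/2$. The member's bit is the disjunction of the input bits.
\item {\sf AND} is the same cell with threshold $3/2$. It computes the conjunction.
\item {\sf CHOICE} has no inputs and two members with threshold $1/2$. Its two stable sets give the bits $10$ and $01$.
\end{itemize}

\begin{lemma}\label{lem-wire}
Suppose that some context in $\C$ has a positive off-diagonal entry. For each network of available cells, there is a load balancing game with context in $\C$ and at most two strategies per player whose pure Nash equilibria correspond one-to-one to the solutions of the network. Its latencies have the forms $\alpha x+\beta$ and $\alpha x^2+\beta$ with $\alpha,\beta\geq0$. If some context in $\C$ is not symmetric, all latencies can be taken linear. If the cells come from a fixed finite list and all contexts and thresholds are rational, the game and the correspondence are computable in polynomial time.
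\end{lemma}
\begin{proof}
Adding one constant to all latencies of a load balancing game does not change its equilibria. We may therefore use negative constant terms during the construction. Each component below takes its players from fresh copies of contexts in $\C$. Any unused player of such a copy gets a private resource as her only strategy, so she does not affect the marginal cost of anyone else.

Each cell becomes a resource with latency $x-1$, and a player is present when she uses it. By (\ref{eq-lin}), marginal cost on this resource equals pressure. A member $i$ who drives nothing gets, as her second strategy, a private resource of constant latency $\theta_i$. Every other member is connected to the input that she drives by a sequence of links.

\smallskip
\noindent{\em Links.} A link is a resource allowed to an {\em upstream} player $u$ and a {\em downstream} player $v$. It may also carry a {\em fixed} player who has no other strategy. Let $J$ be the interval whose left and right endpoints are the marginal costs of $u$ on the link without and with $v$. Let $I$ be the analogous interval for $v$. Replacing the latency $\ell$ by $\lambda\ell+\mu$, with $\lambda>0$, applies the same affine map to $J$ and $I$. So $J$ can be prescribed to be any interval of positive length $|J|$.

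Fix distinct players $i,j$ of a context in $\C$ with $\gamma:=\gamma_{ij}>0$. We have three kinds of links.
\begin{itemize}
\item A {\em neutral} link has latency $x$, and $u,v$ are strangers. Then $I=J$.
\item A {\em shifter} has latency $x$ and the fixed player $j$. One of $u,v$ is $i$, and the other is a stranger to $i$ and $j$. The interval of $i$ is $[2+\gamma,3+\gamma]$ and that of the stranger is $[2,3]$. So $I$ is $J$ translated by $\gamma|J|$, in a direction of our choice.
\item An {\em amplifier} has $|I|/|J|$ equal to a constant greater than $1$. If $\C$ contains a non-symmetric context, take $u,v$ with $a_{vu}>a_{uv}$ and latency $x$. Then $J=[1,1+a_{uv}]$ and $I=[1,1+a_{vu}]$. Otherwise, take latency $x^2$, the fixed player $j$, the downstream player $i$, and an upstream stranger. By (\ref{eq-marg}), $J=[4,9]$ and $I=[4+3\gamma,9+5\gamma]$.
\end{itemize}

\noindent{\em Wires.} Let a member with threshold $\theta$ drive an input. Choose $\eta>0$ such that no possible pressure on the member lies in $[\theta-\eta,\theta+\eta]$. Choose $M>0$ such that all possible pressures on the input lie in $W:=[0,M]$.

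A wire consists of players $p_0,\ldots,p_L$ and resources $r_0,\ldots,r_{L+1}$. Here $p_0$ is the member and $r_0$ is her cell, while $p_L$ is the input and $r_{L+1}$ is her cell. For $1\leq k\leq L$, the resource $r_k$ is a link with upstream player $p_{k-1}$, downstream player $p_k$ and intervals $J_k,I_k$. Player $p_k$ has the {\em backward} strategy $r_k$ and the {\em forward} strategy $r_{k+1}$. Neutral links alternate with the other links, the first and last links are neutral, and $L\geq3$. Thus each inner player lies on exactly one non-neutral link. The non-neutral links can therefore take their players from fresh copies, and the two players of each neutral link are indeed strangers. We will arrange that
\begin{equation}\label{eq-nest}
J_1=[\theta-\eta,\theta+\eta],\qquad J_{k+1}\subset{\rm int}\,I_k\ \ (1\leq k<L),\qquad W\subset{\rm int}\,I_L .
\end{equation}

First we achieve this with $J_{k+1}$ a concentric subinterval of $I_k$, possibly equal to it. Unless stated otherwise, take $J_{k+1}=I_k$. Starting from $J_1$, use one or more amplifiers until the current interval is longer than $2(1+\gamma)M$. Let $D$ be the distance between its center and that of $W$. If $D\leq\gamma M$, its interior contains $W$ and we stop. Otherwise, let $K\geq1$ be the largest integer with $w:=D/(K\gamma)>M$. By maximality, $w\leq M(K+1)/K\leq2M$. Pass to the concentric subinterval of length $w$ and use $K$ shifters directed towards $W$. The resulting interval is concentric with $W$ and longer than $W$.

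To make the inclusions strict, multiply each ratio $|J_{k+1}|/|I_k|$ by $1-\epsilon$, keeping these two intervals concentric. The last interval $I_L$ depends continuously on $\epsilon$. So (\ref{eq-nest}) holds for a small rational $\epsilon>0$.

\smallskip
\noindent{\em Equilibria.} Let $k\geq1$. The backward cost of $p_k$ is the right endpoint of $I_k$ if $p_{k-1}$ plays forward, and the left endpoint otherwise. By (\ref{eq-nest}), her forward cost always lies strictly between these endpoints. So her unique best response is to play in the same direction as $p_{k-1}$. The forward cost of $p_0$ lies in $J_1$, which contains no possible pressure on her. So her unique best response is to be present if her pressure is below $\theta$, and absent otherwise.

Hence a profile is an equilibrium if and only if the set of users of each cell is stable and, in each wire, all players play in the same direction. Playing forward means bit $1$ for both $p_0$ and $p_L$. This gives the correspondence.

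Finally, a finite list of cells requires only finitely many kinds of wires, all with rational data if the contexts and thresholds are rational. The game is then assembled from components of constant size.\qed
\end{proof}

\begin{lemma}\label{lem-not}
If some context in $\C$ is not hierarchical, there is a gadget {\sf NOT} of available cells with one undriven input and one output. For each input bit $b$, it has a solution, and all its solutions have output $1-b$.
\end{lemma}
\begin{proof}
Call a gadget with two undriven inputs and two outputs a {\em separator} if its solutions realize exactly the input-output pairs
$$10\mapsto10,\qquad 01\mapsto01,\qquad 11\mapsto11,\qquad 00\mapsto10,\qquad 00\mapsto01 .$$
We first show that a separator yields {\sf NOT}.

The {\em dual} of a cell is obtained by replacing each $\theta_i$ with $\sum_{j\neq i}a_{ij}-\theta_i$, where $j$ ranges over the players of the cell. A set is stable in a cell if and only if its complement is stable in the dual. So dualizing all cells of a gadget complements all bits in its solutions. In particular, the dual of a separator reproduces $10$, $01$ and $00$, and maps $11$ to either of $10$ and $01$.

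Let a separator drive a copy of its dual. The combined gadget reproduces the inputs $10$ and $01$. On each of the inputs $00$ and $11$, its possible outputs are exactly $10$ and $01$. Now give its first input the bit $b$, and let its first output, with bit $o$, drive its second input. If $o\neq b$, the input $(b,o)$ is reproduced, which gives $o=b$, a contradiction. So $o=b$, and the second output is $1-b$. This situation is feasible, because the input $(b,b)$ allows the output $(b,1-b)$. We have obtained {\sf NOT}.

Now take crossing circles $A$ of a player $j$ and $B$ of a player $k$. The circles of one player are nested, so $j\neq k$. Note that $a_{jp}>a_{jq}$ whenever $p\in A\setminus\{j\}$ and $q\notin A$, and likewise for $k$ and $B$. Up to exchanging $j$ and $k$, there are three cases.

\smallskip
\noindent{\em Case 1: $k\in A$ and $j\notin B$.} Choose $q\in B\setminus A$. Then $j,k,q$ are distinct, and we can choose thresholds with
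$$a_{kj}<\theta_k<a_{kq},\qquad a_{jq}<\theta_j<a_{jk}.$$
Form a cell with input $q$ and members $j,k$. Stability means that $k$ is absent exactly when $q$ is present, and $j$ is absent exactly when $k$ is present. With output $j$, this cell is {\sf NOT}.

\smallskip
\noindent{\em Case 2: $k\in A$ and $j\in B$.} Choose $p\in A\setminus B$ and $q\in B\setminus A$. Then $j,k,p,q$ are distinct, and we can choose thresholds with
$$a_{jq}<\theta_j<\min\{a_{jk},a_{jp}\},\qquad a_{kp}<\theta_k<\min\{a_{kj},a_{kq}\}.$$
Form a cell with inputs $(p,q)$ and members $(j,k)$, who are also the outputs. Stability means that $j$ is absent exactly when $k$ or $p$ is present, and $k$ is absent exactly when $j$ or $q$ is present. This cell is a separator.

\smallskip
\noindent{\em Case 3: $k\notin A$ and $j\notin B$.} Choose $q\in A\cap B$. Then $a_{jq}>a_{jk}$ and $a_{kq}>a_{kj}$. Form one cell from two disjoint copies $(j_1,k_1,q_1)$ and $(j_2,k_2,q_2)$ of these three players, with inputs $(q_1,q_2)$. Players of different copies are strangers. Call $j_h$ and $k_h$ {\em partners}, and call $\{j_h,k_h\}$ pair $h$. For a member $i$ with partner $i'$, put $\tau_i:=a_{ii'}+1\geq2$. Choose $\theta_i$ so slightly above $\tau_i$ that stability requires $i$ to be present exactly when her pressure is at most $\tau_i$. Output $h$ is the {\sf OR} of the bits of $j_h$ and $k_h$.

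For a member $i$ of pair $h$, two facts follow.
\begin{enumerate}
\item[(a)] If $q_h$ and at least one more player other than $i$ are present, the pressure on $i$ is at least $a_{iq_h}+1>\tau_i$.
\item[(b)] If $q_h$ is absent and at most one player of the other copy is present, the pressure on $i$ is at most $\tau_i$.
\end{enumerate}
On input $11$, by (a), the unique stable set is $\{q_1,q_2\}$, and the output is $11$.

On input $10$, suppose that a member $i$ of pair $1$ is present in a stable set. By (a), this set is $\{q_1,i\}$. Then $j_2$ is absent under pressure $2\leq\tau_{j_2}$, a contradiction. So both members of pair $1$ are absent and, by (b), both members of pair $2$ are present. The set $\{q_1,j_2,k_2\}$ is stable by (a) and (b), and the output is $10$. Input $01$ is symmetric.

On input $00$, the four members cannot all be present, as each member $i$ would have pressure $\tau_i+1$. So some member is absent and, by (b), both members of the other pair are present. The output is therefore $10$ or $01$. Both occur, because for each $h$ the set of all members except $j_h$ is stable: $j_h$ has pressure $\tau_{j_h}+1$, her partner has pressure $2$, and (b) applies to the other pair. So this gadget is a separator.\qed
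\end{proof}

\noindent{\bf Proof of Theorems \ref{thm-linear} and \ref{thm-convex}.} The positive statements follow from Theorem~\ref{thm-hier} and, for symmetric contexts, from Theorem~\ref{thm-general}.

For the negative statements, $\C$ contains a non-hierarchical context. Lemma~\ref{lem-not} provides {\sf NOT}, whose thresholds can be taken rational if the contexts are rational. A non-hierarchical context has a positive off-diagonal entry, so Lemma~\ref{lem-wire} applies. In the setting of Theorem~\ref{thm-linear}, $\C$ also contains a non-symmetric context, so that lemma yields linear latencies. It remains to transform a CNF formula, in polynomial time, into a network that has a solution if and only if the formula is satisfiable.

For each occurrence $\omega$ of a literal, create a {\sf CHOICE} cell, whose members have bits $b_\omega$ and $\bar b_\omega=1-b_\omega$. We read $b_\omega=1$ as the claim that this occurrence is true. Using {\sf AND} and {\sf OR} cells, compute
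$$F=\bigwedge_{\text{clauses }Q}\Big(\bigvee_{\omega\text{ in }Q}b_\omega\Big)\ \wedge\ \bigwedge_{X}\Big(\bigwedge_{\omega\text{ of }X}\bar b_\omega\ \vee\bigwedge_{\omega\text{ of }\neg X}\bar b_\omega\Big),$$
where $X$ ranges over the variables that occur with both signs. Each member is used at most once. We have $F=1$ exactly when each clause contains a claim and no two claims contradict each other. So $F=1$ is attainable if and only if the formula is satisfiable.

Finally, add an {\sf OR} cell whose member, with bit $y$, drives a {\sf NOT} gadget. Let the two inputs of this cell be driven by the member computing $F$ and by the output of the gadget. This imposes $y=F\vee\neg y$, which can be satisfied if and only if $F=1$.

An unsatisfiable formula thus gives a game without pure Nash equilibria. The cells come from a fixed finite list, so for rational contexts the reduction is polynomial. Membership in \NP\ holds because a profile can be checked against all deviations.\qed

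\subsection{Omitted Material from Section \ref{sec-complexity}}

{\bf Proof of hardness in Theorem \ref{thm-ppad}.} We reduce from {\sc Pure-Circuit}. An instance consists of nodes and gates, where each node is an output of exactly one gate and an input of exactly one gate. The task is to assign to each node a value in $\{0,1,\bot\}$ so that all gates are satisfied. There are three types of gates.
\begin{itemize}
\item {\em Disjunction}, with two inputs and one output. If both inputs are $0$, the output is $0$. If some input is $1$, the output is $1$.
\item {\em Negation}, with one input and one output. If the input is $b\in\{0,1\}$, the output is $1-b$.
\item {\em Purification}, with one input and two outputs. At least one output is in $\{0,1\}$. If the input is $b\in\{0,1\}$, both outputs are $b$.
\end{itemize}
Deligkas {\em et al.} proved that this problem is \PPAD-complete \cite[Corollary~2.3]{DFHM22}.

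Let $\C$ be the class of group contexts with groups of at most $18$ players. It is union-closed, and it contains a non-symmetric context, namely a group of one loyal and one selfish player. By Lemma~\ref{lem-wire}, it suffices to build a network, from a fixed list of available cells, each of whose solutions gives a satisfying assignment. The resulting game has an equilibrium by Theorem~\ref{thm-hier}.

We represent each node by three members. Its value is $b$ if all three have bit $b$, and $\bot$ otherwise. Besides {\sf OR}, we use three cells. Any player not explicitly placed in a group forms a group by herself.

\smallskip
\noindent{\em The copier} has three inputs and one group of $18$ members. Nine members are selfish, have threshold $10.5$, and are the outputs. The other nine are loyal and have threshold $19.5$. We claim that if all inputs have bit $b$, then so do all outputs. Let $y$ be the number of members present in a stable set.

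Suppose that all inputs are present and some output is present. Her pressure is $3+y-1<10.5$, so $y\leq8$. Then some loyal member is absent, although her pressure is $3+2y\leq19$, a contradiction. Suppose instead that no input is present and some output is absent. Her pressure is $y>10.5$, so $y\geq11$. Then some loyal member is present, although her pressure is $2(y-1)\geq20$, again a contradiction. This proves the claim.

\smallskip
\noindent{\em The reverser} has three inputs and one group of three members. Two members are selfish and have threshold $2.5$. The third is loyal, has threshold $3.5$, and is the output. If no input is present, the selfish members have pressure at most $2$ and are present. The output then has pressure $4$ and is absent. If all inputs are present, the selfish members have pressure at least $3$ and are absent. The output then has pressure $3$ and is present. So, if all inputs have bit $b$, the output has bit $1-b$.

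\smallskip
\noindent{\em The splitter} has nine inputs and two triples of members, all mutual strangers. The first triple has threshold $5.5$ and the second has threshold $6.5$. If no input is present, all pressures on members are at most $5$. If all inputs are present, they are at least $9$. So, if all inputs have bit $b$, all members have bit $b$. Now let the inputs be arbitrary. If some member of the first triple is present, at most six players are present in total, and so no member of the second triple can be absent. Hence the first triple has value $1$ or the second has value $0$.

\smallskip
A disjunction is implemented by three {\sf OR} cells applied coordinatewise to its two input triples. A negation is implemented by a copier whose nine outputs drive three reversers. A purification is implemented by a copier whose outputs drive a splitter. Since each node is an input of exactly one gate, each member drives at most one input. By the properties just proved, every solution of the network satisfies all gates.\qed

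\end{document}
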